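\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\KK}{\mathbb K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\sD}{\mathsf D}
\newcommand{\df}{\operatorname{def}}
\numberwithin{equation}{section}

\title{Repairing and connecting zero-one tables\\ with fixed line sums by small moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\times n\times n$ tables whose line sums are zero or one, such as Latin squares, and their symmetric analogues, such as Steiner triple systems. We prove that a table whose line sums are wrong by a total of $d$ can be corrected by changing $d(\log n)^{O(1)}$ entries. Nothing is assumed about the table, and a fraction $(\log n)^{-16}$ of the prescribed line sums at each level may be zero. We deduce that each of these fibers is connected by the square-free Graver moves of degree $O((\log n)^{15})$. In particular, trades of polylogarithmic size connect all Steiner triple systems of order $n$. In both theorems a factor of order $\log n$ is unavoidable.
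\end{abstract}

\noindent{\it Key words:} absorber, Graver basis, Latin squares, Markov basis, Steiner triple systems

\section{Introduction}

A Markov basis \cite{DS} connects all the fibers of a model. For the no-three-factor-interaction model such bases are arbitrarily complicated \cite{DO}, so one looks for smaller sets of moves that connect the fibers of interest. Hara and Takemura \cite{HT} showed that the square-free moves of the Graver basis connect zero-one tables, and asked which of these moves are needed. They settled the $3\times3\times3$ case and found that the fiber of Latin squares needs fewer moves than other fibers. Here we consider their question for large $n$, on fibers whose line sums are all zero or one.

These tables are very sparse, and it can happen that no move of bounded degree applies to them. The moves between proper Latin squares found by Jacobson and Matthews \cite{JM} and Pittenger \cite{Pi} have degree up to a constant times $n$. Cameron \cite{Ca} proposed an analogue of the Jacobson--Matthews chain for Steiner triple systems. Cavenagh and Ramadurai \cite{CR} proved that some move of degree at most $8\sqrt n$ applies to every Latin square. For the cyclic square of prime order the least such degree has order $\log n$ \cite{DK,Sz}.

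Behind connectivity lies a more basic question: is a table that almost has the prescribed line sums close to one that has them exactly? Existence theorems for designs do not answer it. They start from a specially chosen square \cite{Ba}, or set aside an absorbing structure before the rest of the design is built \cite{Ke,BKLO,BKLOT}. In our question the table is given, and it may have been chosen by an adversary.

In this paper we show that absorbers of polylogarithmic size are already present in every nearly complete table. This gives an error bound which is linear up to a power of $\log n$, and from it we derive connectivity. Both results hold for Latin squares, for Steiner triple systems, and for the fibers obtained from them by setting a sparse set of line sums to zero.

The rest of this section fixes notation. Section \ref{sec:main} states the two theorems. In Section \ref{sec:abs} we construct the absorbers, and in Section \ref{sec:rep} we deduce the theorems. Section \ref{sec:rem} contains some remarks.

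\subsection{Notation and preliminary facts}

Let $\KK$ be either $K_{n,n,n}$ (the \emph{tripartite case}) or $K_n$ (the \emph{complete case}). A \emph{table} $\bm x$ assigns a nonnegative integer to each triangle of $\KK$. The vector $A\bm x$ assigns to each edge the sum of $\bm x$ over the triangles containing it. In the tripartite case $\bm x$ is an $n\times n\times n$ table and $A\bm x$ lists its line sums. We write $|\cdot|$ for the $L_1$-norm. A \emph{move} is an integer vector $\bm z$ with $A\bm z=0$, and its \emph{degree} is $|\bm z|/2$. The Graver basis consists of the nonzero moves which are not a sum of two nonzero moves without sign cancellation.

We identify a graph $G\subseteq\KK$ with the indicator vector of its edges, and a set of triangles with a zero-one table. The fiber $\cF_G=\{\bm x\ge0\mid A\bm x=G\}$ consists of the triangle \emph{decompositions} of $G$. A \emph{packing} of $G$ is a set $P$ of edge-disjoint triangles of $G$, and its \emph{leave} is $G-AP$. We write $\df(G)$ for the maximum degree of $\KK-G$.

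In the tripartite case we call the classes $C_0,C_1,C_2$ and direct the edges from $C_j$ to $C_{j+1}$, with indices modulo 3. Paths, trails and cycles are then always directed. A graph is \emph{divisible} if every vertex has equal in-degree and out-degree. In the complete case a graph is \emph{divisible} if its degrees are even and its number of edges is a multiple of 3. In both cases $\cF_G$ is empty unless $G$ is divisible. Leaves in a divisible graph are divisible, and each component of a divisible graph has an Euler circuit.

Logarithms are natural, $n$ is sufficiently large, and implied constants are absolute. Let $\ell$ be the least integer with $\ell\ge10\log n$ and $\ell\equiv2\pmod 3$. Put
\[
T=\ell^7,\quad M=10T,\quad \Lambda=180\,\ell^{15},\quad \rho=\frac1{2000\Lambda},\quad \Delta=\frac{n}{(\log n)^{16}} .
\]
Note that $\Delta=o(\rho n)$.

Besides standard entropy and concentration inequalities we use two published results. The first is a logarithmic Sobolev inequality \cite[Theorem A.1]{DSC}. For the uniform measure on $N\ge4$ points and a function $f$ with $\mathbb Ef^2=1$,
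\begin{equation}\label{eq:lsi}
\mathbb E[f^2\log f^2]\le 2(\log N)\operatorname{Var}f .
\end{equation}
The second is the following case of \cite[Theorem 1.2]{EGJ}.

\begin{proposition}[Ehard, Glock and Joos]\label{prop:egj}
There is $\epsilon>0$ such that the following holds for large $D$. Consider a $3$-uniform hypergraph with degrees at most $D$, codegrees at most $D^{1/2}$ and at most $\exp(D^{\epsilon^2})$ hyperedges. Given at most $\exp(D^{\epsilon^2})$ sets $E$ of hyperedges, each of size at least $D^{3/2}$, there is a matching which contains at least $(1-D^{-\epsilon})|E|/D$ members of each $E$.
\end{proposition}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:repair}
There are constants $C,n_0$ such that the following holds for $n\ge n_0$. Let $G\subseteq\KK$ be divisible with $\df(G)\le n/(\log n)^{16}$. Then for every table $\bm x$ there is $\bm y\in\cF_G$ with
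\[
|\bm x-\bm y|\le C(\log n)^{30}\,|A\bm x-G| .
\]
If $|A\bm x-G|\le n^2/(\log n)^{31}$, the exponent $30$ can be replaced by $15$.
\end{theorem}

\begin{theorem}\label{thm:conn}
Under the same assumptions on $n$ and $G$, the square-free moves of the Graver basis of degree at most $C(\log n)^{15}$ connect $\cF_G$.
\end{theorem}

\begin{example}
Take $G=\KK$. A partial Latin square with $d$ empty cells becomes completable after $O(d(\log n)^{30})$ of its entries are erased. The same holds for a partial Steiner triple system of order $n\equiv1,3\pmod6$ with $d$ uncovered pairs. Any two Steiner triple systems on the same $n$ points are joined by a sequence of Steiner triple systems in which each step replaces $O((\log n)^{15})$ triples.
\end{example}

\begin{example}
Let $\KK$ be divisible, let $F$ be a packing which uses each vertex at most $\Delta/2$ times, and take $G=\KK-AF$. Then \emph{every} Latin square, or Steiner triple system, can be turned into a completion of $F$ by $O(|F|(\log n)^{30})$ changes. Moreover the completions of $F$ are connected by moves of degree $O((\log n)^{15})$ which do not touch $F$.
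\end{example}

Only the exponents in the conclusions can be improved.

\begin{proposition}
In the tripartite case with $n$ prime, neither the factor in Theorem \ref{thm:repair} nor the degree in Theorem \ref{thm:conn} can be $o(\log n)$.
\end{proposition}

\begin{proof}
Let $\bm x$ be the addition table modulo $n$. Every other Latin square differs from $\bm x$ in at least $e\log n$ cells \cite{DK}. This gives the bound on the degree. Now take a triangle $t\notin\bm x$ and $G=\KK-At$. Then $|A\bm x-G|=3$, and for every $\bm y\in\cF_G$ the table $\bm y+t$ is a Latin square other than $\bm x$.
\end{proof}

\section{Absorbers in an arbitrary packing}\label{sec:abs}

The aim of this section is the following result.

\begin{theorem}\label{thm:abs}
Let $P$ be a packing of $\KK$ with $\df(AP)\le\rho n-1$. Let $Z\subseteq\KK-AP$ be a connected divisible graph with at most $24$ edges. Then there is $B\subseteq P$ with $|B|\le600\Lambda$ such that $Z+AB$ has a decomposition.
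\end{theorem}

We use the familiar picture of a trade as a triangulated surface with black and white faces (see \cite{Cav}). A long random closed walk is moved step by step so that it sweeps out such a surface, with black faces taken from $P$. We show that no black face is likely to be used twice, and that the walk forgets its starting position. It can then be made to return to that position, and the resulting torus is a move.

\subsection{Strings, jumps and rounds}

In the complete case let $C_0,C_1,C_2$ be three disjoint copies of the vertex set. In this section vertices, edges, triangles and $A$ refer to the complete tripartite graph on $C_0,C_1,C_2$. Two vertices or triangles \emph{coincide} if they are equal once the copies are identified. In the tripartite case this just means that they are equal. A triangle is \emph{genuine} if it coincides with a member of $P$. Each edge lies in at most one genuine triangle. A \emph{uniform} vertex is always uniform in a specified class.

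For $w\in C_j$ the genuine triangles through $w$ define a matching between the other two classes, which misses at most $\rho n$ vertices of each. Extend it arbitrarily to a perfect matching and let $w\circ y$ be the partner of $y$. Then:
\begin{itemize}
\item[(P1)] $w\circ(w\circ y)=y$.
\item[(P2)] For fixed $y$, the triangle $\{w,y,w\circ y\}$ is genuine for all but at most $\rho n$ vertices $w$ of a given class. When it is genuine, $y$ and $w\circ y$ determine $w$. So $w\mapsto w\circ y$ agrees with a bijection outside at most $\rho n$ points.
\end{itemize}

A \emph{string} is a cyclic sequence $x=(x_i)$ of vertices in which neighbours lie in different classes. We call the indices \emph{sites}. The link $(i,i+1)$ has sign $+1$ if the edge is directed from $x_i$ to $x_{i+1}$, and $-1$ otherwise. Let $\sigma(x)$ be the signed sum of the edges $x_ix_{i+1}$. We think of each negative link as holding a \emph{particle}.

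Suppose that the two links at site $i$ have opposite signs. Let $w$ be the neighbour of $x_i$ across the negative link and $z$ the other neighbour. The \emph{jump} over $i$ replaces $x_i$ by $x_i'=w\circ x_i$. This exchanges the two signs, so the particle moves across $i$. The \emph{black} triangle of the jump is $\tau=\{w,x_i,x_i'\}$ and its \emph{white} triangle is $\omega=\{z,x_i,x'_i\}$. The new string $x'$ satisfies
\begin{equation}\label{eq:jump}
\sigma(x')-\sigma(x)=A\tau-A\omega .
\end{equation}
The jump is genuine if $\tau$ is. By (P1), a jump is a bijection between the strings with given sequences of classes before and after it. Hence it preserves the uniform distribution.

Let $p=\ell+5$. Let $\Omega$ be the set of strings with $Mp$ sites such that $x_0\in C_0$ and the link $(i,i+1)$ is negative exactly for $i\equiv-4,\dots,0\pmod p$. The classes are periodic because $\ell\equiv2\pmod3$. The particles form $M$ \emph{trains} of five. The rightmost particle of a train is its \emph{leader} and the other four are \emph{followers}. A \emph{round} consists of four stages, each carried out for all trains. We describe them for the period $-4,\dots,\ell$.
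\begin{enumerate}
\item The leader jumps to the right over the sites $1,\dots,\ell$. On the way it may make one \emph{detour} $(j,d)$, where $d\in\{2,3\}$ and $1\le j\le\ell-d$: after jumping over $j+d-1$, it jumps back over $j+d-1,\dots,j$ and then resumes its motion to the right.
\item The followers, in order, each make $\ell$ jumps to the right.
\item All five particles, in order, each make $13$ more jumps to the right.
\item All site labels are decreased by $\ell+13$.
\end{enumerate}
Since $3$ divides $\ell+13$, a round with fixed detours is a bijection of $\Omega$. It has at most $6\ell M$ jumps. Let $\Psi$ denote the round without detours.

The same rounds can be run forever on a string indexed by $\mathbb Z$. In that setting we omit stage 4 and number the particles from right to left. Particle $k$ starts on the link $(s_k,s_k+1)$. For $i>s_k$ let $y(i,k)$ be the value at site $i$ after the last jump of particle $k$ over it. For $s_{k+1}<i\le s_k$ let $y(i,k)$ be the initial value $x_i$. We call $y(\cdot,k)$ \emph{row} $k$. The jumps of particle $k$ are determined by $x_{s_k}$ and row $k-1$, and hence by the initial values at the sites $i\ge s_k$. If particle $k$ makes no detours, then for $i>s_k$
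\begin{align}
y(i,k)&=y(i-1,k)\circ y(i,k-1),\label{eq:fwd}\\
y(i,k-1)&=y(i-1,k)\circ y(i,k).\label{eq:bwd}
\end{align}

Call the sites $1,\dots,\ell-1$ modulo $p$ \emph{inner}, and the remaining sites $-5,\dots,0$ modulo $p$ \emph{outer}.

\begin{lemma}\label{lem:outer}
The outer values of $x\in\Omega$ are determined by the inner values of $\Psi x$.
\end{lemma}

\begin{proof}
Extend $x$ periodically and let $s_0=0$. Then $s_k=-k$ for $0\le k\le4$, and $s_5=-p$, $s_9=-p-4$, $s_{10}=-2p$. In one round particle $k$ passes the sites up to $s_k+\ell+13$. So at the end the sites $9-p,\dots,2$ carry row 9, and stage 4 gives them inner labels. By \eqref{eq:bwd}, row 9 on $[-10,0]$ determines row 8 on $[-9,0]$, and so on down to row 4 on $[-5,0]$. This in turn determines row $k$ on $[-k,0]$ for $k=3,2,1,0$. These values include $x_{-5}=y(-5,4)$ and $x_{-k}=y(-k,k)$ for $0\le k\le 4$.
\end{proof}

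\subsection{Black triangles are rarely repeated}

\begin{lemma}\label{lem:coll}
Run $2T$ rounds with arbitrary fixed detours from a uniform element of $\Omega$, and fix two distinct jumps. The probability that all jumps are genuine and the black triangles $\tau,\tau'$ of these two coincide is at most $6/n$.
\end{lemma}

\begin{proof}
The \emph{ancestors} of a jump are the jump itself and, recursively, the ancestors of the jumps which produced the two values $w,x_i$ that it reads. Let $\cG$ be the event that all ancestors of the two given jumps are genuine. We bound the probability that $\cG$ holds and $\tau,\tau'$ coincide.

Period $j$ after a round depends only on the periods $j,j+1,j+2$ before it. So the ancestors of a jump involve at most $4T$ consecutive periods of the initial string. Two such arcs do not cover the $M=10T$ periods. We may therefore cut the string open and work on $\mathbb Z$ with independent uniform initial values.

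Divide the sites passed by a particle into \emph{blocks}. A detour $(j,d)$ gives the block $j,\dots,j+d$, and every other site is a \emph{plain} block. At least 13 plain blocks separate two detours. If a block of particle $k$ ends at $i$, then row $k$ on $[s_k,i]$ is a bijective image of $x_{s_k}$ together with row $k-1$ on $[s_k+1,i]$. Apply this repeatedly to a finite part of a row, extending it to the end of a block each time. Every five steps its right end advances by at most 3 while $s_k$ advances by $p$, so the process ends with initial values. Hence \emph{$x_{s_k}$ and the entries of row $k-1$ are independent and uniform.}

Call a random $m$-tuple of vertices \emph{spread} if each of its values occurs together with $\cG$ with probability at most $n^{-m}$. Let $v$ be a vertex which is a function of the tuple. We say that $v$ \emph{recovers} a coordinate $u$ if, on $\cG$, $u$ is determined by $v$ and the other coordinates. Counting tuples gives the following principle.
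\begin{itemize}
\item[$(*)$] Suppose $v$ recovers the coordinate $u$ of a spread tuple, and $v'$ is a function of the other coordinates. Then the probability that $\cG$ holds and $v,v'$ coincide is at most $1/n$. In particular, if a vertex of one triangle recovers $u$ and the other triangle is a function of the other coordinates, we obtain the bound $3/n$.
\end{itemize}
Let $\tau$ belong to particle $k$ and $\tau'$ to particle $k'\le k$.

\medskip\noindent{\bf Case 1: $k$ is a follower.}
Let $\tau$ be its jump over $i$. If $k'<k$, then $y(i,k)$ recovers $x_{s_k}$ by \eqref{eq:fwd} and (P2), and $\tau'$ does not involve $x_{s_k}$. If $k'=k$, we may assume that $\tau'$ is the earlier jump. It does not involve the vertex $y(i,k-1)$ of $\tau$. In both situations $(*)$ applies.

\medskip
From now on $k$ is a leader. Write $b_i=y(i,k-1)$ and $s^*=s_{k-1}$. Define $b[i,i]=b_i$ and, for $1\le t-s\le4$,
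\[
b[s,t]=b[s,t-1]\circ b[s+1,t],\qquad F[s,t]=\{b[s,t-1],\,b[s+1,t],\,b[s,t]\}.
\]
For $s\ge s^*$, \eqref{eq:bwd} gives $b[s,t]=y(t,k-1-(t-s))$. So the black triangles of the followers $k-1,\dots,k-4$ are exactly the $F[s,t]$ with $s\ge s^*$. By (P1), $b[s,t]$ recovers $b_t$. By (P2) it also recovers $b_s$, provided that $\cG$ makes $F[s,s+1],\dots,F[s,t]$ genuine.

To describe a block of the leader, relabel its sites as $1,\dots,d+1$, with $d=0$ for a plain block. Put $a_0=y(0,k)$. This vertex is uniform and independent of $b_1,b_2,\dots$. With $p_0=a_0$ and $q_{d+1}=b_{d+1}$, the jumps and their black triangles are
\[
\begin{array}{lll}
p_i=p_{i-1}\circ b_i,& R_i=\{p_{i-1},b_i,p_i\},& i=1,\dots,d,\\
q_i=q_{i+1}\circ p_i,& L_i=\{q_{i+1},p_i,q_i\},& i=d,\dots,1,\\
a_i=a_{i-1}\circ q_i,& R'_i=\{a_{i-1},q_i,a_i\},& i=1,\dots,d+1.
\end{array}
\]
Give $R_i$ the \emph{rank} $i$, give $L_i$ and $R_i'$ the rank $d+1$, and give $F[s,t]$ the rank $t$. A triangle of rank $t$ is a function of $x_{s_k}$ and the $b_i$ with $i\le t$, and one of its vertices recovers $b_t$. Let $t$ be the rank of $\tau$. Every $F[s,t']$ with $s\ge s^*$ and $t'\le t$ comes from an ancestor of $\tau$, so it is genuine on $\cG$.

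\medskip\noindent{\bf Case 2: $k'\le k-5$.}
Condition on the initial values at the sites $i\ge s_{k-5}=s^*+4$. This fixes $\tau'$, and it fixes $b[i-4,i]=y(i,k-5)$ for $i\ge s^*+4$. The $b_i$ with $i\le s^*+3$ remain independent and uniform, being a bijective image of the initial values at those sites. For $s^*+4\le i\le t$, on $\cG$, the values $b_{i-3},\dots,b_i$ determine $b_{i-4}$. It follows that $(b_1,\dots,b_t)$, which has at most four entries, is conditionally spread.

The two values read by the jump $\tau$ are two coordinates of a bijective image of $(a_0,b_1,\dots,b_t)$. So at most $6n^{t-1}$ values of this tuple make $\tau$ coincide with $\tau'$. They give at most $6n^{t-1}$ values of $(b_1,\dots,b_t)$, and the bound $6/n$ follows.

\medskip\noindent{\bf Case 3: $k-4\le k'\le k$.}
If the ranks differ, $(*)$ applies. So let both triangles have rank $t$. We first note:
\begin{itemize}
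\item[$(**)$] If $b_t\in\tau$ and $\tau'=F[s,t]$ with $s\le t-2$, the bound $3/n$ holds, since each vertex of $\tau'$ recovers $b_s$ or $b_{s+1}$.
\end{itemize}

Suppose that $\tau$ is $R_t$ or belongs to a plain block. Then $\tau=\{a,b_t,a\circ b_t\}$, where $a$ does not involve $b_t$. The leader has no other triangle of rank $t$, so by $(**)$ we may take $\tau'=\{b_{t-1},b_t,b_{t-1}\circ b_t\}$. The last two of these vertices recover $b_t$. On $\cG$ the first cannot coincide with $a$, because $a$ and $b_{t-1}$ are two vertices of the leader's preceding black triangle. This gives the bound $2/n$.

It remains to treat $L_i$ and $R_i'$ for $d\in\{2,3\}$ and $t=d+1$. The tuples
\[
\text{(I) }(a_0,b_1,\dots,b_t),\quad \text{(II) }(a_0,p_1,b_2,\dots,b_t),\quad \text{(III) }(a_0,q_1,\dots,q_t)
\]
are uniform. In (I) each $p_i$ recovers $a_0$. In (II) and (III) no $q_i$ involves $a_0$, and each $a_i$ recovers $a_0$ whenever it is a vertex of $\tau$ or $\tau'$. We apply $(*)$ to each possible pair.
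\begin{enumerate}
\item \emph{Both triangles belong to the leader.} Use (III), in which $L_i$ is a function of $q_i,q_{i+1}$. For $i<j$, the triangle $L_i$ does not involve $q_{j+1}\in L_j$, and $R_i'$ does not involve $q_j\in R_j'$. No $L_j$ involves $a_0$, which is recovered by $a_{i-1}\in R_i'$.
\item \emph{$\tau'=F[s,t]$ with $s\le0$.} Here $s\ge-1$, so the sites $s,\dots,0$ are plain blocks. Thus $a_0$ recovers $y(s-1,k)$, and $(a_0,b_s,\dots,b_t)$ is spread. The vertex $b[s,t]$ recovers $b_s$, while $\tau$ is a function of (I).
\item \emph{$\tau=L_i$ and $\tau'=F[s,t]$ with $s\ge1$.} Use $p_i$ and the coordinate $a_0$ of (I).
\item \emph{$\tau=R'_i$ and $\tau'=F[s,t]$ with $s\ge2$.} Use $a_{i-1}$ and the coordinate $a_0$ of (II).
\item \emph{$\tau=R'_i$ and $\tau'=F[1,t]$.} For $i=1$ and $i=d$ use (I), in which $a_0$ and $q_d=b_t\circ p_d$ recover $a_0$. For $i=t$ use $(**)$. Only $d=3$, $i=2$ is left. Then $b[2,4]$ must coincide with $a_1$, $a_2$ or $q_2$. For $a_1$ and $a_2$ use (II). For $q_2$, note that $(p_2,b_2,b_3,b_4)$ is spread, because $p_2$ recovers $p_1$ in (II). In this tuple $b[2,4]$ recovers $b_2$, while $q_2$ is a function of $p_2,b_3,b_4$.\qedhere
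\end{enumerate}
\end{proof}

\subsection{The string forgets its starting position}

From now on each leader, in each round, independently chooses one of its $2\ell-4$ options uniformly, the option of no detour included. For a random variable $X$ with values in a set of size $N$, let $\sD(X\mid Y)=\log N-H(X\mid Y)$, where $H$ is entropy. The chain rule holds for $\sD$, and further conditioning can only increase it.

Consider the values $x_0,\dots,x_\ell$ at the start of a round. Put $a_0=x_0$ and $a_i=a_{i-1}\circ x_i$. For $1\le i\le\ell-1$ let $h_i$ be the bijection which changes only coordinate $i$, by
\[
x_i\longmapsto x_{i+1}\circ(a_{i-1}\circ x_i).
\]
The formulas for $p_i$ and $q_i$ above show that making the detour $(j,d)$ has the same effect as applying $g_{j,d}=h_jh_{j+1}\cdots h_{j+d-1}$ (rightmost factor first) and then making no detour. Let $g$ be the random map for the leader's choice, with $g$ the identity if there is no detour. Every $h_i$ is a quotient of two such maps:
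\begin{equation}\label{eq:quot}
h_j=g_{j,3}\,g_{j+1,2}^{-1},\qquad h_{j+2}=g_{j,2}^{-1}g_{j,3}\qquad(1\le j\le\ell-3).
\end{equation}

\begin{lemma}\label{lem:block}
There is an absolute $c>0$ such that the following holds with $\varepsilon=c\,\ell^{-6}$. Let $X=(X_0,\dots,X_\ell)$ be uniform. Let $Y$ be a finite random variable which determines $X_0$ and $X_\ell$, and let $g$ be independent of $(X,Y)$. Then the inner coordinates satisfy
\[
\sD((gX)_{\rm in}\mid Y)\le(1-\varepsilon)\,\sD(X_{\rm in}\mid Y)+\varepsilon/n .
\]
\end{lemma}

\begin{proof}
Fix a value of $Y$. Let $f^2$, with $f\ge0$, be the conditional density of $X_{\rm in}$ with respect to the uniform measure, and let $\|\cdot\|$ be the $L_2$-norm for that measure. Let $\gamma$ be the entropy gained by applying $g$. It is the average, over the values of $g$, of the relative entropy of the image law with respect to the mixture of these laws. Relative entropy is at least the squared distance between the square roots of the densities. Since the identity is one of the options, $\|f\circ g-f\|\le2\sqrt{2\ell\gamma}$ for every value of $g$. By \eqref{eq:quot},
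\[
\|f\circ h_i-f\|\le\eta:=4\sqrt{2\ell\gamma}\qquad(1\le i\le\ell-1).
\]
Let $E_i$ denote averaging over coordinate $i$. Put $f_\ell=f$, $f_i=E_if_{i+1}$ and $\delta_i=\|f_{i+1}-f_i\|$, so that $\operatorname{Var}f=\sum_i\delta_i^2$. Let $J$ be the $n\times n$ matrix with entries $1/n$. If $U$ is doubly stochastic and each of its rows is within total variation distance $\kappa$ of uniform, then
\begin{equation}\label{eq:schur}
\|U-J\|_{\rm op}\le2\sqrt\kappa ,
\end{equation}
because the absolute row and column sums of $U-J$ are at most $2\kappa$ and $2$.

We first bound $\delta_{\ell-1}$, by a version of the random subproduct argument of Erd\H os and R\'enyi \cite{ER}. For $j\le\ell-3$ the map $h_j$ does not involve $x_{\ell-1}$. Hence $h_jh_{\ell-1}h_j^{-1}$ changes only this coordinate. It does so by the permutation $y\mapsto x_\ell\circ(c_j\circ y)$, where
\[
c_j=(\cdots(((x_{j+1}\circ x_j)\circ x_{j+1})\circ x_{j+2})\cdots)\circ x_{\ell-2}.
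\]
Let $\Pi_j$ be the matrix of composition with this permutation, and put
\[
N_j=\frac{I+\Pi_j}2\cdots\frac{I+\Pi_{\ell-3}}2-J,\qquad N_{\ell-2}=I-J .
\]
Suppose that $x_j$ is uniform and the later coordinates are fixed. Then $x_{j+1}\circ x_j$ is uniform. By (P2), the mean of $\Pi_j$ satisfies \eqref{eq:schur} with $\kappa=\ell\rho\le1/16$. Since $JN_{j+1}=0$, the Frobenius norms satisfy
\[
\mathbb E_{x_j}\|N_j\|_F^2=\tfrac12\|N_{j+1}\|_F^2+\tfrac12\langle N_{j+1},(\mathbb E_{x_j}\Pi_j-J)N_{j+1}\rangle\le\tfrac34\|N_{j+1}\|_F^2 .
\]
So the function $r(x)=\|N_1\|_F$, which does not involve $x_{\ell-1}$, satisfies
\[
\mathbb E\,r(X)^2\le n(3/4)^{\ell-3}=O(n^{-1.8}).
\]
Each factor $(I+\Pi_j)/2$ is a contraction which moves $f$ by at most $3\eta/2$. Therefore $\delta_{\ell-1}\le\frac32\ell\eta+\|rf\|$.

Now let $i\le\ell-2$. Composition with $h_i$ commutes with $E_{i'}$ for $i'\ge i+2$. Hence $\|f_{i+2}\circ h_i-f_{i+2}\|\le\eta$, and so
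\[
\|E_{i+1}(f_{i+1}\circ h_i)-f_{i+1}\|\le\eta+\delta_{i+1}.
\]
The function $f_{i+1}$ does not involve $x_{i+1}$. Thus $E_{i+1}(f_{i+1}\circ h_i)$ is obtained from it by applying, in coordinate $i$, a doubly stochastic matrix which by (P2) satisfies \eqref{eq:schur} with $\kappa=\rho$. It is therefore within $2\sqrt\rho\,\delta_i$ of $f_i$. This gives $(1-2\sqrt\rho)\delta_i\le\eta+\delta_{i+1}$. As $2\sqrt\rho\le1/(2\ell)$, we get $\delta_i\le2(\ell\eta+\delta_{\ell-1})$ for all $i$.

Consequently $\operatorname{Var}f=O(\ell^4\gamma+\ell\|rf\|^2)$, and \eqref{eq:lsi} gives
\[
\mathbb E[f^2\log f^2]=O(\ell^6\gamma+\ell^3\|rf\|^2).
\]
Now average over $Y$. The left side becomes $\sD(X_{\rm in}\mid Y)$, and $\|rf\|^2$ becomes $\mathbb E\,r(X)^2$. So $\sD(X_{\rm in}\mid Y)\le\varepsilon^{-1}\mathbb E\gamma+1/n$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $X^{(r)}$ be the string after $r$ rounds, with $X^{(0)}$ uniform on $\Omega$. Then $(X^{(0)},X^{(T)})$ is within total variation distance $o(1)$ of the uniform distribution on $\Omega^2$.
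\end{lemma}

\begin{proof}
Each $X^{(r)}$ is uniform. Put $D_r=\sD(X^{(r)}\mid X^{(0)})$ and $O_r=\sD(X^{(r)}_{\rm out}\mid X^{(0)})$. A round applies an independent copy of $g$ in each period and then applies $\Psi$. The maps $g$ fix the outer values.

Expand the entropy of the new inner values by the chain rule, one period at a time. For each period, condition on the old values and the detours of the earlier periods instead of on their new values. This can only increase $\sD$, and those detours can then be dropped by independence. Apply Lemma \ref{lem:block}, with $Y$ consisting of $X^{(0)}$, all outer values and the old inner values of the earlier periods. Summing over the periods gives
\[
D_{r+1}\le D_r-\varepsilon(D_r-O_r)+\varepsilon M/n .
\]
By Lemma \ref{lem:outer}, $X^{(r)}_{\rm out}$ is a fixed function of $X^{(r+1)}_{\rm in}$, and this function takes the uniform distribution to the uniform distribution. So $O_r\le\sD(X^{(r+1)}_{\rm in}\mid X^{(0)})$, and subadditivity of entropy gives $O_r+O_{r+1}\le D_{r+1}$. Combining two rounds,
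\[
D_{r+2}\le(1-\varepsilon)D_r+2\varepsilon M/n .
\]
Thus $D_T\le(1-\varepsilon)^{\lfloor T/2\rfloor}Mp\log n+2M/n=o(1)$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Closing the surface}

\begin{proposition}\label{prop:trade}
There is a random procedure which, given a triangle $t$, either fails or returns $(B,W)$ with $AB=AW$. Here $B$ consists of at most $\Lambda$ genuine triangles, no two of which coincide, and $W$ is a multiset of triangles containing $t$. For uniform $t$, the procedure fails with probability at most $1/1000$, and it uses any given member of $P$ in $B$ with probability at most $6\Lambda/n^2$.
\end{proposition}

\begin{proof}
Choose $\xi_0,\xi_1,\xi_2\in\Omega$ independently and uniformly, and put $\xi_3=\xi_0$. Independently for $j=0,1,2$, with probability
\[
\min\{1,\ |\Omega|\Pr(X^{(T)}=\xi_{j+1}\mid X^{(0)}=\xi_j)\}
\]
choose a run of $T$ rounds from $\xi_j$ conditioned to end at $\xi_{j+1}$, and otherwise give up. By Lemma \ref{lem:mix} we give up with probability $o(1)$. For two cyclically consecutive runs, the probability of obtaining any given outcome without giving up is at most its probability under $2T$ unconditioned rounds from a uniform string.

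There are at most $3T\cdot6\ell M=\Lambda$ jumps, and any two of them lie in two cyclically consecutive runs. In an unconditioned run each jump reads a uniform pair of vertices. It therefore fails to be genuine with probability at most $\rho$, and uses a given member of $P$ with probability at most $6/n^2$. We also give up if some jump is not genuine or two black triangles coincide. By Lemma \ref{lem:coll}, the total probability of giving up is at most
\[
o(1)+\rho\Lambda+6\Lambda^2/n\le1/1000 .
\]
Otherwise let $B$ and $W$ be the black and the white triangles. The string returns to $\xi_0$, so \eqref{eq:jump} gives $AB=AW$.

Mark the white triangle $\{x_1,x_0\circ x_1,x_2\}$ of the first jump over site 1, where $x=\xi_0$. When this jump is genuine, the marked triangle determines $x_0,x_1,x_2$. So for each $t$, the probability of succeeding with mark $t$ is at most $n^{-3}$. On input $t$, let the procedure return $(B,W)$ with $n^3$ times the probability of succeeding with outcome $(B,W)$ and mark $t$, and fail with the remaining probability.
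\end{proof}

It remains to pass from a random triangle to a prescribed graph.

\begin{proof}[Proof of Theorem \ref{thm:abs}]
If $Z$ is a triangle take $B=\emptyset$. Otherwise an Euler circuit of $Z$ gives a closed directed walk $v_1\dots v_m$ on $C_0\cup C_1\cup C_2$, with $6\le m\le24$. We modify the walk by adding the edges of black triangles and subtracting the edges of white ones.

To \emph{subdivide} an edge $xy$, choose a new independent uniform vertex $w$ in the third class. Use the black triangles $\{x,w,x\circ w\}$, $\{y,w,y\circ w\}$ and the white triangle $\{x,y,w\}$. This replaces $xy$ by the walk $x,\,x\circ w,\,w,\,y\circ w,\,y$. To \emph{cut} the corner $x,y,z$, use the black triangle $\{x,z,x\circ z\}$ and the white triangle $\{x,y,z\}$. This replaces $y$ by $x\circ z$.

First subdivide all $m$ edges, then cut the corners at $v_1,\dots,v_m$. By (P1) every vertex of the walk is now uniform. Then subdivide all $4m$ edges. The result is a closed walk $z_0\dots z_{N-1}$ with $N=16m$, and we have used $11m$ black triangles. Each of them is built on a uniform pair of vertices. So the event $\cG$ that all are genuine has probability at least $1-11m\rho=1-o(1)$. Each $z_i$ is uniform. Each pair $(z_i,z_{i+1})$ is spread with respect to $\cG$, since on $\cG$ it determines the uniform pair on which its black triangle was built.

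Any two of these black triangles coincide on $\cG$ with probability $O(1/n)$. Indeed, for the two triangles of one subdivision, $y$ would have to coincide with $w$ or $x\circ w$. For every other pair, one of the two contains a vertex which is uniform conditionally on the other triangle.

Next choose independent uniform vertices $w_i$, with $w_i$ in the class containing neither $z_i$ nor $z_{i+1}$ and indices modulo $N$. Call the triangles
\[
\{w_{i-1},z_i,w_i\}\quad(0\le i<N),\qquad \{w_0,w_{3j-1},w_{3j+1}\}\quad(1\le j<N/3)
\]
\emph{missing}. There are at most $511$ of them. The edges of the walk and of the missing triangles are together exactly the edges of the triangles
\begin{gather*}
\{z_i,z_{i+1},w_i\}\quad(0\le i<N),\qquad \{w_0,w_{3j-2},w_{3j-1}\}\quad(1\le j\le N/3),\\
\{w_{3j-1},w_{3j},w_{3j+1}\}\quad(1\le j<N/3).
\end{gather*}
Let $B_0$ consist of the $11m$ black triangles and let $t_1,t_2,\dots$ be the missing triangles. We have obtained a multiset $W_0$ with
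\[
Z+AB_0+\sum_{j\ge1}At_j=AW_0 .
\]
Each $t_j$ is uniform. Two missing triangles share at most one of the variables $w_i$, and if two of the first kind share one, their vertices $z_i$ are consecutive. So any two missing triangles contain a spread $5$-tuple.

Run the procedure of Proposition \ref{prop:trade} independently on each $t_j$, obtaining $(B_j,W_j)$. Some run fails with probability at most $0.511$. Let $\phi(t,\tau)$ be the probability that the procedure uses $\tau\in P$ on input $t$. Then $\sum_t\phi(t,\tau)\le6\Lambda n$. The probability that $\cG$ holds and two given runs use a common member of $P$ is at most
\[
\sum_{\tau\in P}\sum_{t,t'}n^{-5}\phi(t,\tau)\phi(t',\tau)\le36\Lambda^2/n .
\]
Given $B_0$ and the walk, $t_j$ takes each value with probability at most $n^{-2}$. So run $j$ uses a given member of $B_0$ with probability at most $6\Lambda/n$.

Hence with positive probability all runs succeed and $B=B_0+\sum_{j\ge1}B_j$ represents distinct members of $P$. Then $|B|\le600\Lambda$ and
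\[
Z+AB=A\Bigl(W_0+\sum_{j\ge1}(W_j-t_j)\Bigr).
\]
After the copies are identified, the left side is a simple graph. The right side is then a decomposition of it.
\end{proof}

\section{Repair and connectivity}\label{sec:rep}

We return to graphs and triangles in $\KK$. Put $\beta=\rho n/4$.

\subsection{Reducing the leave}

\begin{definition}
Let $G$ be divisible. A graph $H\subseteq G$ is \emph{admissible} if it is divisible, has maximum degree at most $\beta$ and has at most $\beta n/10$ edges. A \emph{reduction} of $H$ is one of the following operations, provided that its result is admissible.
\begin{itemize}
\item[(i)] Delete one, two or three edge-disjoint cycles of length at most 5 whose total length is a multiple of 3.
\item[(ii)] Replace a trail of length 5 from $x$ to $y\ne x$ by a path $x,w,y$ in $G-H$.
\end{itemize}
Two reductions \emph{commute} if each is still a reduction after the other has been performed.
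\end{definition}

\begin{lemma}\label{lem:red}
Let $G$ be divisible with $\df(G)\le\rho n/2$, and let $H\ne\emptyset$ be admissible.
\begin{itemize}
\item[(a)] $H$ has a reduction.
\item[(b)] If $|H|>200$, then for any two reductions of $H$ there is a third which commutes with each of them.
\item[(c)] If a packing $P$ of $G$ has leave $H$, and $H'$ results from a reduction of $H$, then there is a packing $P'$ with leave $H'$ and $|P-P'|\le1300\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A trail of length 6 contains a trail of length 5 with distinct ends $x,y$, since otherwise its first and last edges would be equal. These ends have $(1-o(1))n$ common neighbours in $G-H$. At most $n/4$ vertices have degree greater than $\beta-2$ in $H$. So at least $n/2$ vertices $w$ of degree at most $\beta-2$ give a reduction of type (ii). If there is no trail of length 6, every component is a cycle of length at most 5. Among any three integers some nonempty subset has sum divisible by 3, and if there are fewer than three components we can delete all of $H$. So (i) applies.

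(b) The two reductions delete at most 30 edges. Removing them from the Euler circuits of the components that contain them leaves at most 30 trails. If none of these has length 6 or more, the other components have more than 20 edges in total. So the edges not deleted contain a trail of length 6 or three cycles of length at most 5. Argue as in (a), choosing $w$ outside the vertices involved in the two given reductions.

(c) For type (ii), remove from $P$ the triangles covering $xw$ and $wy$. Their other edges form, with the trail, a connected divisible graph $Z$ with 6 or 9 edges. For type (i) in the tripartite case, the cycles are triangles and we add them to $P$. In the complete case, choose a vertex on each cycle and a vertex $w$ joined to all of these by covered edges. Remove the triangles covering those edges. With the cycles they form a connected divisible graph $Z$ with at most 24 edges.

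In each case the remaining packing leaves at most $3\rho n/4+6$ edges of $\KK$ uncovered at any vertex. Take $B$ from Theorem \ref{thm:abs} and replace it by a decomposition of $Z+AB$.
\end{proof}

Iterating (a) and (c), we see that a packing $P$ with admissible leave $H$ satisfies
\begin{equation}\label{eq:adm}
|P-S|\le1300\Lambda|H|\quad\text{for some }S\in\cF_G .
\end{equation}

\begin{lemma}\label{lem:nib}
Suppose that every edge of $\Gamma\subseteq\KK$ lies in between $(1-3\Delta/n)D$ and $D$ triangles of $\Gamma$, where $D\ge\sqrt n$. Then $\Gamma$ has a packing which covers all but a fraction at most $4\Delta/n$ of the edges at each vertex.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:egj} to the hypergraph whose vertices are the edges of $\Gamma$ and whose hyperedges are its triangles. Its codegrees are at most 1. For each vertex $v$ of positive degree use the set of triangles through $v$. This set has size at least $\deg(v)(1-3\Delta/n)D/2\ge D^{3/2}$, and $D^{-\epsilon}\le\Delta/n$.
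\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Let $d=|A\bm x-G|$. As long as some entry of $A\bm x$ exceeds that of $G$, remove one triangle through that edge. After at most $d$ steps we have a packing $P$ of $G$ whose leave $H$ has at most $2d$ edges.

Suppose first that $|H|\le\beta^2/12$. This includes the case $d\le n^2/(\log n)^{31}$. We lower the large degrees of $H$ by the switch used in Stinson's hill-climbing algorithm \cite{St}. Let $v$ have degree greater than $\beta$, and fix a neighbour $y$ of $v$ in $H$. At least $\beta/2-\Delta-1\ge\beta/3$ neighbours $z$ of $v$ in $H$ satisfy $yz\in G$. If one of these edges $yz$ lies in $H$, add $\{v,y,z\}$ to $P$. Otherwise they are covered by triangles $\{y,z,w\}\in P$ with distinct vertices $w$. One such $w$ has degree at most $6|H|/\beta\le\beta/2$ in $H$, and we replace its triangle by $\{v,y,z\}$. Either step lowers the degree of $v$ by 2, creates no new vertex of degree greater than $\beta$, raises the degree of no such vertex, and does not increase $|H|$. After at most $|H|$ steps the leave is admissible. By \eqref{eq:adm} the total change is $O(\Lambda d)$.

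Suppose now that $|H|>\beta^2/12$. Lemma \ref{lem:nib} with $D=n$ gives a packing of $G$ whose leave has maximum degree at most $8\Delta$. This leave is admissible, so $\cF_G\neq\emptyset$ by \eqref{eq:adm}. Any $S\in\cF_G$ satisfies $|P-S|\le2n^2=O(\Lambda^2d)$.
\end{proof}

\subsection{Connectivity}

We first split a move of moderate size into moves of size $O(\Lambda)$. The use of an auxiliary graph, with a private absorber for each small piece, follows \cite{BKLO,DP}.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_*$ with the following property. Let $\df(G)\le\rho n/3$, and let $S,S'\in\cF_G$ satisfy $|S-S'|\le\Lambda^2$. Then $S$ and $S'$ are joined in $\cF_G$ by moves of norm at most $C_*\Lambda$.
\end{lemma}

\begin{proof}
We use the following consequence of \eqref{eq:adm}.
\begin{itemize}
\item[$(\dagger)$] Let $G_1,G_2$ be divisible, with $\df(G_i)\le\rho n/2$ and $|G_1-G_2|\le24$. Then every decomposition of $G_1$ is within $O(\Lambda)$ of a decomposition of $G_2$.
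\end{itemize}
Indeed, discarding the triangles not contained in $G_2$ gives a packing of $G_2$ with a leave of bounded size.

Let $U=S\setminus S'$, $U'=S'\setminus S$ and $\Gamma=AU=AU'$. Fix a vertex $o$ outside $\Gamma$. For each edge $e$ of $\Gamma$ and each end $v$ of $e$ we shall choose a path between $v$ and $o$ in $G-\Gamma$, with new interior vertices. In the complete case it has length 4. In the tripartite case it has length 2, 3 or 4; it runs from $o$ to $v$ if $v$ is the tail of $e$, and from $v$ to $o$ otherwise.

The \emph{loop} of $e$ is the union of $e$ and its two paths. A \emph{petal} is a union of two paths at the same vertex $v$, of opposite directions in the tripartite case. A \emph{bundle} is a union of three edge-disjoint petals. Loops and bundles are divisible and have at most 24 edges. For any triangle of $\Gamma$, the loops of its three edges can be repartitioned into the triangle and one bundle. Let $\cB$ and $\cB'$ be the sets of bundles obtained in this way from $U$ and $U'$.

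Consider partitions of the union of all loops into triangles, loops and bundles. We can pass from $U\cup\cB$ to the partition into loops, and on to $U'\cup\cB'$, one triangle at a time. We can then turn $\cB'$ into $\cB$, first by exchanging paths between petals at the same vertex, and then by exchanging petals between bundles. This leads from $U\cup\cB$ to $U'\cup\cB$ in $O(|U|)$ steps, each of which replaces at most three pieces by at most three others.

We now choose the paths. At the same time we choose, for every piece $Z$ that occurs, packings $B_Z,W_Z$ of size $O(\Lambda)$ with
\[
AW_Z=Z+AB_Z .
\]
For a triangle take $B_Z=\emptyset$ and $W_Z=\{Z\}$. For the other pieces keep a set $R$ of unreserved triangles, initially $S\setminus U$. For each triangle of $U$ in turn, choose the six paths of its bundle $Z$ greedily inside $AR$. Applying $(\dagger)$ to $AR$ and $AR-Z$ gives $B_Z$ and $W_Z$ with $W_Z\subseteq R$, and we remove $W_Z$ from $R$. Then for each remaining piece $Z$ in turn, applying $(\dagger)$ to $AR$ and $AR+Z$ gives $B_Z$ and $W_Z$ with $B_Z\subseteq R$, and we remove $B_Z$ from $R$. Only $O(\Lambda^3)$ triangles are removed in all, so $\df(AR)\le\rho n/2$ throughout.

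For a partition $\cD$ in our sequence put
\[
S(\cD)=(S\setminus U)-\sum_{Z\in\cB}(W_Z-B_Z)+\sum_{Z\in\cD}(W_Z-B_Z).
\]
This table is nonnegative, because the sets removed from $R$ are disjoint subsets of $S\setminus U$. It satisfies $AS(\cD)=G$. The first and last of these tables are $S$ and $S'$, and consecutive ones differ by $O(\Lambda)$.
\end{proof}

Next we join any two decompositions through packings with sparse leaves.

\begin{lemma}\label{lem:path}
Let $\df(G)\le\Delta$ and $S,S'\in\cF_G$. Then $S$ can be turned into $S'$ by adding or removing one triangle at a time, through packings of $G$ with admissible leaves.
\end{lemma}

\begin{proof}
Let $q=\lceil n/\Delta\rceil$. Give each triangle of $S$ a first colour and each triangle of $S'$ a second colour, all independent and uniform in $\{1,\dots,q\}$. Each edge of $G$ inherits both colours. Let $G_{ab}$ consist of the edges with colours $(a,b)$.

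Fix $xy\in G$. Its ends have between $n-2\Delta-2$ and $n$ common neighbours $z$ in $G$. For all but two of them, $xz$ and $yz$ both lie in $G_{ab}$ with probability $q^{-4}$. The number of $z$ for which this happens depends on $O(n)$ colours, each of which changes it by at most 2. By the bounded differences inequality, with high probability all these numbers are within $n^{2/3}$ of their means. In the same way, each vertex lies on at most $3\Delta$ edges of any given first or second colour. Fix such a colouring.

Lemma \ref{lem:nib} applies to each $G_{ab}$ with $D=nq^{-4}+2n^{2/3}$ and gives a packing $P_{ab}$. The union of these packings leaves at most $8\Delta$ edges of $G$ uncovered at each vertex. For $a=1,\dots,q$, remove the triangles of $S$ of first colour $a$, and then add those of $P_{a1},\dots,P_{aq}$. This leads from $S$ to $\bigcup_{a,b}P_{ab}$. All leaves on the way have maximum degree at most $11\Delta=o(\beta)$, so they are admissible. Using the second colours, we reach the same packing from $S'$.
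\end{proof}

To finish, we show that all ways of repairing a packing end in the same component of the fiber. The argument has the form of Newman's diamond lemma \cite{Ne}.

\begin{proof}[Proof of Theorem \ref{thm:conn}]
Consider the components of $\cF_G$ under moves of norm at most $C_*\Lambda$. Put $\Lambda'=(C_*+1300)\Lambda$. For packings of $G$ with admissible leaves, write $P\to P'$ if $|P-P'|\le\Lambda'$ and the leave of $P'$ results from a reduction of the leave of $P$. By Lemma \ref{lem:red}, every maximal sequence of arrows ends in $\cF_G$. We claim that all maximal sequences starting at $P$ end in one component $c(P)$.

We use induction on the size of the leave $H$ of $P$. The claim is trivial for $H=\emptyset$, so assume it for all leaves smaller than $H$. First observe that
\begin{equation}\label{eq:near}
c(Q)=c(Q')\quad\text{if $|Q-Q'|\le\Lambda^2$ and $Q,Q'$ have the same leave $H_0$},
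\end{equation}
for any admissible $H_0$ with $|H_0|<|H|$. By Lemma \ref{lem:local}, applied to $G-H_0$, it suffices to prove this when $|Q-Q'|\le C_*\Lambda$. It is then clear for $H_0=\emptyset$. Otherwise Lemma \ref{lem:red} gives $Q''$ with $Q\to Q''$ and $|Q-Q''|\le1300\Lambda$. Then also $Q'\to Q''$, which proves \eqref{eq:near}.

Now let $P\to P_1$ and $P\to P_2$. We must show that $c(P_1)=c(P_2)$. If $|H|\le200$, all sequences from $P$ end within distance $200\Lambda'$ of $P$, and Lemma \ref{lem:local} applies. Otherwise Lemma \ref{lem:red} gives an arrow $P\to P_3$ whose reduction commutes with the other two. For $i=1,2$ there are then arrows $P_i\to Q$ and $P_3\to Q'$ such that $Q$ and $Q'$ have the same leave. Since $|Q-Q'|\le4\Lambda'\le\Lambda^2$, \eqref{eq:near} gives $c(P_i)=c(P_3)$. This proves the claim.

Adding a triangle to a packing is an arrow. So $c$ is constant along the sequence in Lemma \ref{lem:path}, and $\cF_G$ has only one component. Finally, write each move that we use as a sum of Graver moves without sign cancellation. As in \cite[Proposition 2.1]{HT}, the summands are square-free and the intermediate tables lie in $\cF_G$. The summands have degree at most $C_*\Lambda/2=O((\log n)^{15})$.
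\end{proof}

\section{Concluding remarks}\label{sec:rem}

We have shown that, when the line sums are zero or one and few of them are zero, approximate solutions are close to exact ones and a small part of the Graver basis connects each fiber. We have not tried to optimize the exponents.

Some restriction on $G$ is needed. A fiber supported on two rows that form a single cycle has only two elements, and they differ by a move of degree $2n$. We do not know whether the theorems hold when $\df(G)$ is a small constant times $n$. Our proof needs every one of up to $\Lambda$ jumps to be genuine, which limits it to $\df(G)=O(n/\Lambda)$.

The absorbers are obtained by conditioning a random process on its endpoint. The proof therefore gives no polynomial-time method for finding them, and no bound on the mixing time of a chain that uses our moves. Both would be needed for exact tests. The questions of \cite{HT} on Sudoku and on the many-facet Rasch model involve different constraints and are not addressed here.

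\end{document}
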